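\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\bmin}{b_{\min}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Oracle Properties of EP-GIG Priors in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the oracle property of EM estimators based on
exponential power-generalized inverse Gaussian (EP-GIG) priors. Zhang, Wang,
Liu and Jordan proved this property for Laplace scale mixtures in fixed
dimension, given a root-$n$-consistent initial estimator. We treat exponents
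$1\le q\le2$ and allow the dimension $p$ to grow exponentially with the sample
size $n$. We first find the signal strength that the plain EM algorithm
requires. If the slope of the penalty decays like $|b|^{-\delta}$ and there are
$s$ nonzero coefficients, it is $\sigma s^{1/(2\delta)}/\sqrt n$, up to a
logarithmic factor, and no choice of hyperparameter schedule does better. We
then show that periodically deleting small coefficients removes the dependence
on $s$. The resulting algorithm starts from zero, estimates the noise level
$\sigma$, and has the oracle property at the optimal signal strength
$\sigma\sqrt{\log(np)/n}$ under a sparse eigenvalue condition. This includes
Student-$t$ priors, for which every M-step is a ridge regression.
\end{abstract}

\noindent\textbf{Keywords:} sparsity priors, oracle property,
expectation-maximization algorithms, iteratively re-weighted minimization,
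high-dimensional regression.

\section{Introduction}

We consider the linear model $y=Xb^*+e$, where $X$ is $n\times p$ and $b^*$ has
$s\ge1$ nonzero entries, with support $S$. A prior on the coefficients turns
estimation into a penalized problem,
\[
\min_b\;\Big\{\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^pP(b_j)\Big\},
\]
in which $P$ is a multiple of the negative log prior. An estimator has the
\emph{oracle property} \citep{FanLi} if it selects $S$ with probability tending
to one and has the same limiting law as least squares on $S$.

\citet{ZWLJ} introduced the EP-GIG priors, which mix an exponential power
distribution of order $q$ over a generalized inverse Gaussian scale. They showed
that the associated EM algorithm is an iteratively re-weighted $\ell_q$ method.
Following \citet{Zou} and \citet{ZouLi}, they proved in their Section~5.2 that
one EM step has the oracle property. Their theorem assumes that $q=1$, that $p$
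is fixed, and that the starting point is root-$n$-consistent.

High-dimensional oracle theory is well developed for penalties that become flat
beyond a threshold, such as SCAD, MCP and the capped $\ell_1$ penalty.
\citet{FXZ} analyzed the local linear approximation started at the lasso.
\citet{CHZhang}, \citet{TZhang13} and \citet{WLZ} obtained exact selection for
signals of order $\sigma\sqrt{\log p/n}$. Greedy and thresholding methods reach
the same order \citep{TZhang11,Ndaoud}, and no method can improve on it
\citep{Wainwright}.

EP-GIG penalties are never flat, and less is known about penalties of this
kind. \citet{TZhang10} gave estimation bounds for re-weighted $\ell_1$ methods.
The selection theorem of \citet{LohWainwright} for the log penalty assumes
incoherence, and the theory of \citet{HHM} for bridge estimators assumes either
$p<n$ or partial orthogonality. For $q=2$, \citet{Dai} proved the oracle
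property of re-weighted ridge regression when $p<n$. \citet{DDFG} and
\citet{PKV} proved local convergence of nonconvex re-weighted least squares to
an exactly sparse solution. We know of no oracle theorem for $q>1$ and $p>n$
without preliminary screening. Nor do we know of a result that identifies the
signal strength these algorithms need.

In this paper we answer both questions. The priors we cover are those with
$1\le q<2$ and an arbitrary GIG index, together with the generalized $t$ priors
with $1\le q\le2$. Each has an exponent $\delta\in(0,1]$ such that $P'(b)$
decays like $|b|^{-\delta}$. Our theorems are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:plain} shows that the plain EM algorithm, started at the
lasso, converges to the oracle estimator when the signals exceed
$C\sigma s^{1/(2\delta)}\sqrt{\log(np)/n}$.
\item Theorem~\ref{thm:lower} shows that the exponent $1/(2\delta)$ is exact,
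for every schedule of hyperparameters and even on well-conditioned designs. In
particular, the theorem of \citet{ZWLJ} cannot be extended as it stands to
$s\gg\sqrt n$, even when the nonzero coefficients are constant.
\item Theorem~\ref{thm:main}, our main result, shows that EM with periodic
deletion has the oracle property for signals of order
$\sigma\sqrt{\log(np)/n}$. It needs no initial estimator, no incoherence
condition, and no knowledge of $\sigma$ or $s$. Corollary~\ref{cor:main} also
shows that, for bounded $s$, errors with only a finite variance still allow
$\log p=o(n)$.
\end{enumerate}
The order in the third item is the optimal one already known for flat
penalties. What is new is that EP-GIG priors attain it, including Gaussian
scale mixtures, and that they cannot do so by re-weighting alone.

The rest of the paper is arranged as follows. Section~\ref{sec:pre} describes
the priors and our assumptions. Section~\ref{sec:plain} treats the plain EM
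algorithm, and Section~\ref{sec:del} treats EM with deletion.
Section~\ref{sec:concl} concludes, and all proofs are in
Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm. Throughout, $1\le q\le2$.

\subsection{EP-GIG Priors and Their Weights}

Under an EP-GIG prior, $b$ given $\eta$ has density proportional to
$\eta^{-1/q}\exp(-|b|^q/(2\eta))$, and $\eta$ has density proportional to
$\eta^{\gamma-1}\exp(-(\alpha\eta+\beta/\eta)/2)$. We take $\beta>0$ and put
$\nu=\gamma-1/q$. For $\alpha>0$, the E-step of \citet{ZWLJ} computes
\[
E(\eta^{-1}\mid b)=\alpha Q_\nu\big(\alpha(\beta+|b|^q)\big),\qquad
Q_\nu(z)=\frac{K_{\nu-1}(\sqrt z)}{\sqrt z\,K_\nu(\sqrt z)},
\]
where $K_\nu$ is the modified Bessel function of the second kind. The case
$\alpha=0$, $\gamma<0$ gives the generalized $t$ priors, for which
$E(\eta^{-1}\mid b)=-2\nu/(\beta+|b|^q)$.

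Write $\beta=\epsilon^q$ and hold $\alpha\beta$ fixed as $\epsilon$ varies. Then
$E(\eta^{-1}\mid b)$ is proportional to $w(b/\epsilon)$, where in the two cases
\[
w(x)=\frac{Q_\nu(\alpha\beta(1+|x|^q))}{Q_\nu(\alpha\beta)}
\qquad\text{and}\qquad w(x)=\frac1{1+|x|^q}.
\]
An EM step from $v$, with penalty level $\tau>0$, returns any minimizer
\begin{equation}\label{eq:em}
\MM_{\tau,\epsilon}(v)\in\argmin_b\;\frac1{2n}\|y-Xb\|^2
+\frac{\tau\epsilon}{q}\sum_{j=1}^pw(v_j/\epsilon)\,|b_j/\epsilon|^q .
\end{equation}
The one-step estimator of \citet{ZWLJ} is \eqref{eq:em} with $q=1$. Our
positive results assume only that, for some $A\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:W}
A^{-1}\le\max(1,|x|)^{q-1+\delta}\,w(x)\le A\qquad\text{for all }x.
\end{equation}

\begin{proposition}\label{pro:w}
\begin{enumerate}
\item[\emph{(1)}] If $q<2$, $\gamma\in\mathbb R$ and $\alpha\beta\ge c>0$, then
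\eqref{eq:W} holds with $\delta=1-q/2$ and with $A$ depending only on
$q,\gamma,c$.
\item[\emph{(2)}] For generalized $t$ priors, \eqref{eq:W} holds with
$\delta=1$ and $A=2$.
\item[\emph{(3)}] For every EP-GIG prior, $W(x)=E(\eta^{-1}\mid b=x)$ satisfies
$W(x)\le\max(1,x'/x)^qW(x')$ for all $x>0$ and $x'\ge0$.
\end{enumerate}
\end{proposition}

The oracle theorem of \citet{ZWLJ} assumes that $\alpha_n\beta_n$ has a positive
limit, so it belongs to case (1) with $\delta=1/2$.

\subsection{The Design and the Oracle Estimator}

Let $G=X^TX/n$ and $\|v\|_G=\|Xv\|/\sqrt n$. Fix $\kappa\ge1$. We say that
$\SE(k)$ holds if
\[
\kappa^{-1}\|v\|^2\le\|v\|_G^2\le\kappa\|v\|^2
\qquad\text{whenever }|\supp(v)|\le k.
\]
This is the sparse Riesz condition used by \citet{CHZhang}. The constant
$\kappa$ need not be close to one. Unless stated otherwise, all constants depend
only on $A$, $\delta$ and $\kappa$.

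The oracle estimator $b^o$ is the least squares estimator supported on $S$. Put
\[
g=\frac{X^T(y-Xb^o)}n,\quad \lambda_o=\|g\|_\infty,\quad
\sigma_o=\frac{\|y-Xb^o\|}{\sqrt n},\quad \bmin=\min_{j\in S}|b_j^o|.
\]
Note that $g_S=0$. Our positive theorems are deterministic statements about
these quantities. For sub-Gaussian errors, both $\lambda_o$ and
$\|b^o-b^*\|_\infty$ are at most $C\sigma\sqrt{\log(np)/n}$ with probability
tending to one.

\section{Iteratively Re-weighted $\ell_q$ Methods}\label{sec:plain}

We begin with the plain algorithm, which only repeats the step \eqref{eq:em}.

\subsection{Oracle Properties}

\begin{theorem}\label{thm:plain}
Assume \eqref{eq:W}. There are constants $c_1,c_2,C$ with the following
property. Let $\lambda>0$ satisfy $\lambda\ge\lambda_o$. Suppose that $\SE(Cs)$
holds and that
\[
\bmin\ge C\,s^{1/(2\delta)}\lambda .
\]
Let $b^0$ minimize $\|y-Xb\|^2/(2n)+2\lambda\|b\|_1$, and let
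$b^{t+1}=\MM_{\tau,\epsilon_t}(b^t)$ with $\tau=c_1\lambda p^\delta$ and
$\epsilon_t=c_2\sqrt s\,\lambda2^{-t}/p$. Then for all $t\ge\log_2(C\sqrt s)$,
\[
\|b^t-b^o\|\le C\lambda\big(2^{-t}\sqrt s\big)^{\min(\delta,1/2)} .
\]
If $q=1$, then also $\supp(b^t)=S$ for these $t$.
\end{theorem}

Thus the limit of the iteration is exactly the oracle estimator. The proof is a
contraction argument in the spirit of \citet{TZhang10} and \citet{DDFG}.

\subsection{A Lower Bound on the Signal Strength}

The factor $s^{1/(2\delta)}$ is not an artifact of the proof. Consider any
iteration of the form
\begin{equation}\label{eq:gen}
b^{t+1}\in\argmin_b\;\frac1{2n}\|y-Xb\|^2+\frac1q\sum_jW_t(|b_j^t|)\,|b_j|^q,
\end{equation}
where the positive functions $W_t$ may depend on the data and satisfy
\begin{equation}\label{eq:ratio}
W_t(x)\le A^2\max(1,x'/x)^{q-1+\delta}\,W_t(x')\qquad(x>0,\ x'\ge0).
\end{equation}
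Under \eqref{eq:W}, this covers every schedule of $\tau$ and $\epsilon$. By
Proposition~\ref{pro:w}(3), the case $\delta=1$ covers every schedule of
$\alpha$, $\beta$, $\gamma$ and the penalty level.

\begin{theorem}\label{thm:lower}
Let the errors be independent $N(0,\sigma^2)$. Let $2\le s<n$ and $a>0$ vary
with $n$ so that
\[
\frac{na^2}{\sigma^2\log s}\to\infty\qquad\text{and}\qquad
\frac{na^2}{\sigma^2s^{1/\delta}}\to0 .
\]
Put $p=s+1$ and $b^*=(a,\dots,a,0)^T$. There is a design for which all
eigenvalues of $G$ lie in $[1/2,3/2]$ and the following holds with probability
at least $1/2-o(1)$. For every iteration \eqref{eq:gen} that satisfies
\eqref{eq:ratio} and starts at zero, at the least squares estimator or at a
lasso estimator, no iterate and no limit point has support $S$.
\end{theorem}

The design is a familiar one that violates the irrepresentable condition
\citep{ZhaoYu}. The point of the theorem is that re-weighting never repairs the
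violation.

In this example $\lambda_o=O_P(\sigma/\sqrt n)$, so Theorem~\ref{thm:plain}
succeeds on it whenever $na^2/(\sigma^2s^{1/\delta})\to\infty$. For general $p$,
the two theorems differ by a factor of at most $\sqrt{\log(np)}$ in signal
strength. Taking $q=1$, $\delta=1/2$ and constant $a$ and $\sigma$, we see that
the one-step estimator of \citet{ZWLJ}, started at least squares, is
inconsistent in selection once $s/\sqrt n\to\infty$.

\section{Bayesian Sparse Learning with Deletion}\label{sec:del}

Deleting small coefficients is an old device in re-weighted least squares
\citep{FanLi}, and \citet{ZWLJ} note that their methods with $q=2$ need it to
produce zeros. Since $\beta>0$, a deleted coefficient can return at a later
step. We show that this combination removes the barrier of
Theorem~\ref{thm:lower}.

\subsection{The Algorithm}

Let $H_u$ set to zero all entries of magnitude at most $u$, and fix
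$\epsilon=(np)^{-3/\delta}$. A \emph{round at level $\tau$} starts from a vector
$b^0$, computes
\[
b^t=\MM_{\tau,\tau\epsilon_t}(v^t),\qquad t=1,\dots,N,
\]
and returns $H_\tau(b^N)$. We allow two schedules, both with
$\epsilon_0=\epsilon$.
\begin{itemize}
\item[(C)] \emph{Constant prior:} $\epsilon_t=\epsilon$ and $v^t=b^{t-1}$.
\item[(D)] \emph{Decreasing scale:} $\epsilon_t=\epsilon_{t-1}^{2/\delta}$ and
$v^t=H_{\tau\epsilon_{t-1}}(b^{t-1})$.
\end{itemize}
Put $L=1$ under (D), and also under (C) when $q=1$. Otherwise put
$L=\lceil\log\log(16np)\rceil$.

The algorithm has a dimensionless parameter $\omega>0$. It starts from
$b^{[0]}=0$ and $\tau_1=\|y\|/\sqrt n$. For $l=1,2,\dots$, it obtains $b^{[l]}$
from $b^{[l-1]}$ by a round at level $\tau_l$, and then sets
\begin{equation}\label{eq:tau}
\tau_{l+1}=\max\big\{\tau_l/2,\ \omega\|y-Xb^{[l]}\|/\sqrt n\big\}.
\end{equation}

The rule \eqref{eq:tau} combines the noise update of the scaled lasso
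\citep{SunZhang} with a geometrically decreasing threshold, as in \citet{WLZ}
and \citet{Ndaoud}. Under (D), a round behaves much like stagewise orthogonal
matching pursuit \citep{StOMP} followed by pruning. Under (C), a round is the
ordinary EM algorithm for a single prior, followed by one deletion.

\subsection{Oracle Properties}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:W}. There are constants $C_0,C_1$ such that the following
holds for either schedule, with $N=\lceil C_0L^2\rceil$. Put
$\tau_*=\omega\sigma_o$. Suppose that $\tau_*>0$, $n\ge C_1$ and
$\omega^2s\le1/C_1$, that $\SE(C_1Ls)$ holds, and that
\[
C_1\sqrt L\,\lambda_o\le\tau_*\le\bmin/C_1 .
\]
Then for every $l\ge C_1\log(np\,\tau_1/\tau_*)$,
\[
\supp(b^{[l]})=S\qquad\text{and}\qquad\|b^{[l]}-b^o\|\le C_1\tau_*/n .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let the errors be i.i.d.\ from a fixed law with mean zero and variance
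$\sigma^2>0$. Assume \eqref{eq:W} and $\SE(C_1Ls)$, and let $\hat b=b^{[l]}$
with $l$ as in Theorem~\ref{thm:main}. Suppose that one of the following holds
as $n\to\infty$.
\begin{enumerate}
\item[\emph{(a)}] The errors satisfy $E\exp(te_i)\le\exp(\kappa\sigma^2t^2/2)$
for all $t$. For suitable constants $C$ and $C'$, we have
$\omega=C\sqrt{L\log(np)/n}$ and
\[
n\ge C'Ls\log(np),\qquad \min_{j\in S}|b_j^*|\ge C'\sigma\sqrt{L\log(np)/n}.
\]
\item[\emph{(b)}] We have $L=1$ and $\log p=o(n)$, the sparsity $s$ is bounded,
$\min_{j\in S}|b_j^*|$ is bounded away from zero, and $\omega$ is fixed and
sufficiently small.
\end{enumerate}
Then $P(\supp(\hat b)=S)\to1$ and $\sqrt n\,\|\hat b-b^o\|\to0$ in probability.
If also $\max_i\sum_{j\in S}X_{ij}^2/n\to0$, then for any nonzero deterministic
vectors $u_n\in\mathbb R^s$,
\[
\frac{\sqrt n\,u_n^T(\hat b_S-b_S^*)}{(u_n^TG_{SS}^{-1}u_n)^{1/2}}
\;\to_d\;N(0,\sigma^2).
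\]
\end{corollary}

Case (b) includes the setting of \citet{ZWLJ}, in which $p$ is fixed and $G$
has a positive definite limit. Case (a) with schedule (D) has the optimal order
of signal strength for every $q$.

The main difficulty arises under (C) with $q>1$. A missing variable starts at
the scale $\epsilon$ and needs about $L$ steps to affect the fit. During this
delay the residual can move and admit spurious variables, which the penalty is
too weak to expel. We bound their number by a discrete Sobolev inequality along
the trajectory. This is the source of the factor $L$.

\section{Conclusions}\label{sec:concl}

We have extended the oracle property of EP-GIG estimators from Laplace scale
mixtures in fixed dimension to exponents $1\le q\le2$ in exponentially growing
dimension. The plain EM algorithm needs signals that grow like
$s^{1/(2\delta)}$, whereas EM with deletion works at the optimal order.

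Several cases remain open. We have not closed the logarithmic gap between
Theorems~\ref{thm:plain} and~\ref{thm:lower}, and we do not know whether the
factor $L$ is needed under schedule (C). Our positive results do not cover
$q<1$, where the M-step is nonconvex, or $q=2$ with $\alpha>0$, where the
penalty grows linearly. Finally, the algorithms use an upper bound on $\kappa$,
and we have not optimized the constants.

\appendix

\section{Proofs}\label{app:proof}

The letter $C$ denotes a constant whose value may change from line to line.

\subsection{Mathematical Preliminaries}

The following lemma is standard; see, for example, \citet{BRT}.

\begin{lemma}\label{lem:se}
Let $k\ge1$ be an integer, assume $\SE(2k)$, and let $|B|\le k$. For every $v$,
\[
\|v\|\le C\big(\|v\|_G+k^{-1/2}\|v_{B^c}\|_1\big)
\qquad\text{and}\qquad
\|(Gv)_B\|\le\sqrt\kappa\,\|v\|_G .
\]
\end{lemma}

\begin{proof}
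Split $B^c$ into blocks $J_1,J_2,\dots$ of size $k$, in decreasing order of
$|v_j|$; the last block may be smaller. Then
$\sum_{i\ge2}\|v_{J_i}\|\le k^{-1/2}\|v_{B^c}\|_1$ and
\[
\kappa^{-1/2}\|v_{B\cup J_1}\|\le\|v\|_G+\sqrt\kappa\sum_{i\ge2}\|v_{J_i}\|.
\]
This gives the first bound. The second follows from
$\|X_B\|_{\rm op}\le\sqrt{\kappa n}$.
\end{proof}

For a vector $b$, put $h=b-b^o$ and define its \emph{score}
$z=X^T(y-Xb)/n=g-Gh$. Then
\begin{equation}\label{eq:id}
\|h\|_G^2+\sum_{j\notin S}z_jb_j=g^Th-z_S^Th_S .
\end{equation}
If $b=\MM_{\tau,\epsilon}(v)$, then $z_j$ is a subgradient at $b_j$ of the $j$th
penalty term in \eqref{eq:em}. With the convention $0^0=1$, this means that
\begin{equation}\label{eq:kkt}
z_jb_j\ge0,\qquad |z_j|\le\tau\,w(v_j/\epsilon)\,|b_j/\epsilon|^{q-1},
\quad\text{with equality if }b_j\ne0 .
\end{equation}

\subsection{The Proof of Proposition~\ref{pro:w}}

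The function $\sqrt z\,Q_\nu(z)=K_{\nu-1}(\sqrt z)/K_\nu(\sqrt z)$ is continuous
and positive, and it tends to one as $z\to\infty$. It therefore lies between
positive constants on $[c,\infty)$. Hence $w(x)$ is comparable to
$\max(1,|x|)^{-q/2}$, which proves (1). Part (2) is immediate.

For (3), consider the densities proportional to
$\eta^{\mu-1}\exp(-(\eta+z/\eta)/2)$. They have a monotone likelihood ratio in
$z$, so $\eta$ increases stochastically with $z$. Now $Q_\nu(z)$ is the mean of
$1/\eta$ when $\mu=\nu$, and $zQ_\nu(z)$ is the mean of $\eta$ when $\mu=-\nu$.
Thus $W(x)$ is nonincreasing and $(\beta+x^q)W(x)$ is nondecreasing for
$x\ge0$. Both facts also hold when $\alpha=0$, and together they give (3).
\qed

\subsection{The Proof of Theorem~\ref{thm:plain}}

We choose a small constant $\theta\in(0,1)$, then a large constant $D\ge1$, and
finally the constant in the statement. Put
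\[
\rho_t=D\sqrt s\,\lambda2^{-t},\quad r_t=\max(\rho_t,\lambda),\quad
\epsilon_t=\theta\rho_t/p,\quad \tau=128A\lambda(p/\theta)^\delta,\quad
k=\lceil D^2s\rceil .
\]
This defines $c_1$ and $c_2$. By the hypotheses, we may assume that $\SE(2k)$
holds, that $\bmin\ge2r_0$, and that $\chi=\sqrt s\,(\lambda/\bmin)^\delta$ is as
small as we wish. For an error vector $h$, write
$Y=\|h\|_G^2+\lambda\|h_{S^c}\|_1$. Since $\lambda\sqrt k\ge r_t$,
Lemma~\ref{lem:se} gives, for every $t$,
\begin{equation}\label{eq:hY}
\|h\|\le C\big(\sqrt Y+Y/r_t\big).
\end{equation}
We prove by induction that
\begin{equation}\label{eq:inv}
\|b^t-b^o\|\le r_t,\qquad \|b^t_{S^c}\|_\infty\le\rho_t,\qquad
\lambda\|b^t_{S^c}\|_1\le\theta r_t\rho_t .
\end{equation}

For the lasso, \eqref{eq:id} and \eqref{eq:hY} give
\[
Y\le2\lambda\sqrt s\,\|h\|\le C\lambda\sqrt{sY}+CY/D.
\]
For large $D$ we obtain $Y\le Cs\lambda^2$ and $\|h\|\le C\sqrt s\,\lambda$,
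with $C$ independent of $D$. Hence \eqref{eq:inv} holds at $t=0$ if $D$ is large
enough.

Assume \eqref{eq:inv} at time $t$. We drop the subscript $t$ and write $v=b^t$,
$b=b^{t+1}$ and $\bar v_j=\max(|v_j|,\epsilon)$. By \eqref{eq:W}, the slope of
the $j$th penalty term at $x\ne0$ has magnitude within a factor $A$ of
\[
128A\lambda\,(\rho/\bar v_j)^\delta\,(|x|/\bar v_j)^{q-1}.
\]
For $j\notin S$ we have $\bar v_j\le\rho$, and therefore
\begin{equation}\label{eq:null}
|b_j|\le\bar v_j/64\qquad\text{or}\qquad|z_j|\ge2\lambda .
\end{equation}
In either case $z_jb_j\ge2\lambda(|b_j|-\bar v_j/64)$. Since
$\lambda\sum_{j\notin S}\bar v_j\le2\theta r\rho$, it follows that
\[
\sum_{j\notin S}z_jb_j\ge2\lambda\|h_{S^c}\|_1-\theta r\rho/16 .
\]
For $j\in S$ we have $\bar v_j\ge|b_j^o|/2$. The slope $z_j^o$ of the $j$th
penalty term at $b_j^o$ thus satisfies $|z_j^o|\le C\lambda(\rho/\bmin)^\delta$.
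By convexity, $z_jh_j\ge z_j^oh_j$. Now \eqref{eq:id} and
$g^Th\le\lambda\|h_{S^c}\|_1$ yield
\begin{equation}\label{eq:Y}
Y\le\theta r\rho/16+C\chi\lambda(\rho/\lambda)^\delta\|h\| .
\end{equation}
We have $\lambda(\rho/\lambda)^\delta\le r$. By \eqref{eq:hY}, the last term of
\eqref{eq:Y} is at most $Y/2+\theta r^2/16$ when $\chi$ is small. Consequently,
for small $\theta$,
\[
Y\le\theta r^2/4\qquad\text{and}\qquad\|h\|\le C\sqrt\theta\,r\le r/2 .
\]
If $\rho\ge\lambda$, these two bounds give \eqref{eq:inv} at time $t+1$.

If $\rho<\lambda$, then $r=\lambda$ and
$\|z\|_\infty\le\lambda+\sqrt{\kappa Y}<2\lambda$. By \eqref{eq:null}, we have
$|b_j|\le\bar v_j/64$ for all $j\notin S$, which again gives \eqref{eq:inv}.
In this case \eqref{eq:hY} gives $\|h\|\le C\sqrt Y$, so \eqref{eq:Y} implies
\[
\|h\|\le C\lambda(\rho/\lambda)^{\min(\delta,1/2)} .
\]
This is the asserted rate. If moreover $q=1$, a nonzero $b_j$ with $j\notin S$
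would have $|z_j|\ge128\lambda$. Hence $b_{S^c}=0$, and $\|h\|<\bmin$ shows that
$\supp(b)=S$.
\qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

The hypotheses force $s\to\infty$, so we assume $s\ge4$. Choose $X$ with
$G_{SS}=I$, $G_{pp}=1$ and $G_{jp}=1/(2\sqrt s)$ for $j\le s$. The eigenvalues of
$G$ are $1/2$, $1$ and $3/2$. The score of any vector $b$ satisfies
\begin{equation}\label{eq:hub}
b_j+z_j=b_j^o-\frac{b_p}{2\sqrt s}\quad(j\le s),\qquad
z_p=g_p-\frac34b_p+\frac1{2\sqrt s}\sum_{j\le s}z_j .
\end{equation}
Here $b_j^o\sim N(a,\sigma^2/n)$ and $g_p\sim N(0,3\sigma^2/(4n))$. Put
$M=3a/g_p$. With probability tending to $1/2$,
\[
0<g_p\le a,\qquad\max_{j\le s}|b_j^o-a|\le a/2,\qquad 32A^2M^\delta<\sqrt s .
\]
On this event we show that every step \eqref{eq:gen} preserves the inequality
\begin{equation}\label{eq:cone}
\max_{j\le s}|b_j|\le M|b_p| .
\end{equation}
Suppose that the input satisfies \eqref{eq:cone}. Let $W^{(j)}$ be the resulting
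weights, and put $\underline W=\min_{j\le s}W^{(j)}$. Then
$W^{(p)}\le A^2M^{q-1+\delta}\underline W$. This follows from \eqref{eq:ratio}
if the input is nonzero, and otherwise all the weights are equal. Let $b$ be the
output and put $\bar b=\max_{j\le s}|b_j|$. We may assume that $\bar b>0$.

If $|b_p|\ge g_p$, then \eqref{eq:hub} and $z_jb_j\ge0$ give
$\bar b\le3a/2+|b_p|/2\le M|b_p|$.

If $|b_p|<g_p$, then $a/4\le b_j+z_j\le2a$ for $j\le s$, and both summands are
nonnegative. In particular, $\bar b\le2a$ and $\underline W\bar b^{q-1}\le2a$.
For each $j\le s$, either $z_j\ge a/8$ or $b_j\ge a/8\ge\bar b/16$. In both cases
$z_j\ge\underline W\bar b^{q-1}/16$. The second identity in \eqref{eq:hub} now
gives
\[
\frac{\sqrt s}{32}\,\underline W\bar b^{q-1}\le z_p\le W^{(p)}|b_p|^{q-1}
\le A^2M^\delta\,\underline W\,(M|b_p|)^{q-1}.
\]
This is impossible if $q=1$, and it implies $\bar b<M|b_p|$ if $q>1$. So
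\eqref{eq:cone} is preserved.

The zero vector satisfies \eqref{eq:cone}. So does every lasso estimator, since
it is one step from zero with $q=1$ and constant weights. The least squares
estimator has $z=0$ and $b_p=4g_p/3$, so it is covered by the case
$|b_p|\ge g_p$. Finally, \eqref{eq:cone} defines a closed set that contains no
vector with support $S$.
\qed

\subsection{The Proof of Theorem~\ref{thm:main}}

We first analyze a single round. Dividing $y$ and all coefficient vectors by
$\tau$ reduces the problem to a round at level one.

\begin{lemma}\label{lem:round}
There are constants $R,C_*,C_0,C_2\ge1$ such that the following holds for a
round at level one with $N=\lceil C_0L^2\rceil$. Suppose that $n\ge C_2$,
$m\ge C_2/n^2$ and $\lambda_o\le1/(C_2\sqrt L)$, and that $\SE(2k)$ holds for an
integer $k\ge s+C_2Lm$. If
\[
\|b^0-b^o\|^2\le m\qquad\text{and}\qquad|\supp(b^0)\setminus S|\le m,
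\]
then
\[
\|H_1(b^N)-b^o\|^2\le m/8+C_*s_R,\qquad
\text{where }s_R=|\{j\in S:|b_j^o|\le R\}|.
\]
\end{lemma}

\begin{proof}
Let $h^t=b^t-b^o$ and $\Delta^t=b^t-b^{t-1}$, and let $z^t$ be the score of
$b^t$. Put
\[
f_t=\tfrac12\|h^t\|_G^2-g^Th^t,\qquad \varrho=p\epsilon^\delta=n^{-3}p^{-2}.
\]
Define $B_0=S\cup\supp(b^0)$ and $B_t=B_{t-1}\cup\{j:|b_j^t|>\epsilon_t\}$.
Under either schedule,
\[
\|v^t-b^{t-1}\|_\infty\le\epsilon,\qquad
|v_j^t|\le\epsilon_t\ \ (j\notin B_{t-1}),\qquad
\|h^t_{B_t^c}\|_1\le\varrho .
\]
By \eqref{eq:W} and \eqref{eq:kkt}, every $j\in B_t\setminus B_{t-1}$ has
$|z_j^t|\ge1/A$.

Step 2 produces a constant $C_3\ge\kappa$. Put
$F=m+12A^2\kappa C_3\sqrt N\,m$. Let $c_0$ be a small constant. By choosing
$C_2$ last, after $c_0$ and $C_0$, we may assume that
\[
s+F\le k,\qquad \max(\lambda_o,\varrho)\le c_0,\qquad
\lambda_o^2F\le c_0m,\qquad N\varrho(1+m)\le c_0m .
\]
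Neither $C_3$ nor the constants $C$ below depend on $c_0$, $C_0$ or $C_2$.

Let $B\supseteq S$ satisfy $|B\setminus S|\le F$. Since $g_S=0$, we have
$|g^Th|\le\lambda_o\sqrt F\|h\|+\lambda_o\|h_{B^c}\|_1$ for every $h$.
Lemma~\ref{lem:se} then gives
\begin{equation}\label{eq:noise}
|g^Th|\le\tfrac14\|h\|_G^2+Cc_0\big(m+\|h_{B^c}\|_1\big).
\end{equation}

\smallskip\noindent\emph{Step 1: approximate descent.}
Put $Y_t=\|\Delta^t\|_G^2+\|\Delta^t_{B_{t-1}^c}\|_1$. We claim that, if
$|B_{t-1}|\le k$, then
\begin{equation}\label{eq:desc}
f_{t-1}-f_t\ge\frac{Y_t}{4A}-C\varrho\big(1+\|h^{t-1}\|_G\big).
\end{equation}
We omit the superscript $t$. Expanding the quadratic gives
\[
f_{t-1}-f_t=\tfrac12\|\Delta\|_G^2+z^T(b-v)+z^T(v-b^{t-1}).
\]
The last term has magnitude at most
$\varrho\|z\|_\infty\le C\varrho(1+\|h^{t-1}\|_G+\|\Delta\|_G)$.

For the middle term we use $z_j(b_j-v_j)\ge|z_j|(|b_j|-|v_j|)$. The right side
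can be negative only if $d=|v_j|-|b_j|>0$. In that case \eqref{eq:W} and
\eqref{eq:kkt} give $|z_j|\le A(\epsilon/|v_j|)^\delta\le A(\epsilon/d)^\delta$.
Since $d^{1-\delta}\le1+d\le2+|\Delta_j|$, we obtain for every $j$
\[
z_j(b_j-v_j)\ge-A\epsilon^\delta(2+|\Delta_j|).
\]
For $j\notin B_{t-1}$ there is a better bound. Here $|z_j|\ge1/A$ if
$|b_j|>\epsilon_t$, and $|z_j|\le A$ otherwise. Hence
\[
z_j(b_j-v_j)\ge|\Delta_j|/A-3A\epsilon .
\]
Summing over $j$, and using $\|\Delta\|\le C(1+Y_t)$ from Lemma~\ref{lem:se}, we
get
\[
f_{t-1}-f_t\ge Y_t/(2A)-C\varrho\big(1+Y_t+\|h^{t-1}\|_G\big).
\]
This proves \eqref{eq:desc}, since $\varrho\le c_0$.

\smallskip\noindent\emph{Step 2: few variables enter.}
We prove by induction on $t\le N$ that
\begin{equation}\label{eq:boot}
\|h^t\|_G^2+\sum_{i=1}^tY_i\le C_3m\qquad\text{and}\qquad|B_t\setminus S|\le F .
\end{equation}
This holds at $t=0$, and $f_0\le Cm$ by \eqref{eq:noise}. Suppose that it holds
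before time $t$. Summing \eqref{eq:desc} gives
\[
f_t+\frac1{4A}\sum_{i=1}^tY_i\le Cm+C(2+C_3)c_0m .
\]
Since $\|h^t_{B_{t-1}^c}\|_1\le Y_t+\varrho$, inequality \eqref{eq:noise} with
$B=B_{t-1}$ gives
\[
f_t\ge\tfrac14\|h^t\|_G^2-Cc_0(m+Y_t).
\]
The first part of \eqref{eq:boot} follows if we take $C_3$ large and then $c_0$
small, with $c_0\le1/(2+C_3)$.

Let $J\subseteq B_t\setminus B_0$ with $|J|\le k$, and write $x^i=Gh^i=g-z^i$.
Each $j\in J$ has $|x_j^i|\ge1/(2A)$ for some $i\le t$. Moreover,
\[
\max_{i\le t}\,(x_j^i)^2\le(x_j^0)^2
+\sum_{i=1}^t|x_j^i-x_j^{i-1}|\,\big(|x_j^i|+|x_j^{i-1}|\big).
\]
Sum over $J$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:se}.
The result is
\[
\frac{|J|}{4A^2}\le\kappa\|h^0\|_G^2
+\kappa\sum_{i=1}^t\|\Delta^i\|_G\big(\|h^i\|_G+\|h^{i-1}\|_G\big)
\le3\kappa C_3\sqrt N\,m .
\]
Thus $|J|\le F-m<k$. Since $J$ was arbitrary, $|B_t\setminus B_0|\le F-m$. This
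completes the induction.

By \eqref{eq:noise} and Lemma~\ref{lem:se} with $B=B_t$, we now have, for
$1\le t\le N$,
\begin{equation}\label{eq:comp}
\begin{gathered}
|g^Th^t|\le\tfrac14\|h^t\|_G^2+Cc_0m,\\
\|h^t\|^2\le C\big(\|h^t\|_G^2+c_0m\big),\qquad
\|\Delta^t\|^2\le C(Y_t+c_0m).
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Step 3: large scores do not persist.}
Put $T=1$ under (D) or if $q=1$. Otherwise let $T$ be the least positive integer
with $2^{(1+\delta)^T}\ge1/\epsilon$. In all cases $T\le CL$. For $t>T$, let
$\Omega_j=\sum_{i=t-T+1}^t|z_j^i-z_j^{i-1}|$. We claim that
\begin{equation}\label{eq:lat}
|z_j^t|\le2A+\Omega_j+A|b_j^t| .
\end{equation}
This is clear if $|z_j^i|\le2A$ for some $i\in[t-T,t]$, as is always the case
when $q=1$. Otherwise $1/(q-1)\ge1$, and \eqref{eq:W} and \eqref{eq:kkt} give
\[
\frac{|b_j^i|}{\epsilon_i}\ge\frac{|z_j^i|}{A}
\max\Big(1,\frac{|v_j^i|}{\epsilon_i}\Big)^{1+\delta},\qquad t-T\le i\le t .
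\]
Under (C), iterating this bound shows that
$|v_j^t|/\epsilon\ge2^{(1+\delta)^{T-1}}$. Under (D), it shows that
$|v_j^t|=|b_j^{t-1}|>\epsilon_{t-1}$, while
$\epsilon_t^\delta\le\epsilon_{t-1}^{1+\delta}$. In both cases
$\epsilon_t(|v_j^t|/\epsilon_t)^{1+\delta}\ge1$. Hence
$|b_j^t|\ge|z_j^t|/A$, which proves \eqref{eq:lat}.

Suppose now that $|b_j^t|>4$. If $|b_j^t|\le2|v_j^t|$, then \eqref{eq:W} and
\eqref{eq:kkt} give $|z_j^t|\le2A\epsilon^\delta$. If not, then
$|\Delta_j^t|\ge|b_j^t|/4>1$. Together with \eqref{eq:lat}, this shows that for
every $j$,
\begin{equation}\label{eq:score}
|z_j^t|\le C\big(\mathbf 1\{|b_j^t|\le4\}+\epsilon^\delta
+|\Delta_j^t|+\Omega_j\big).
\end{equation}

\smallskip\noindent\emph{Step 4: contraction.}
Take $C_0$ so large that $N\ge2T$. By \eqref{eq:boot}, there is some
$t\in(T,N]$ with
\[
\sum_{i=t-T+1}^tY_i\le2C_3Tm/N.
\]
For this $t$, Lemma~\ref{lem:se} gives $\sum_{j\in S}\Omega_j^2\le CT^2m/N$. If
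$R\ge8$, then at most $s_R+4\|h^t\|^2/R^2$ indices $j\in S$ have $|b_j^t|\le4$.
So \eqref{eq:score} and \eqref{eq:comp} give
\[
\|z_S^t\|^2\le C\big(s_R+\|h^t\|^2/R^2+(c_0+T^2/N)m\big).
\]
On the other hand, \eqref{eq:id} and \eqref{eq:kkt} give
$\|h^t\|_G^2\le|g^Th^t|+\|z_S^t\|\,\|h^t\|$. By \eqref{eq:comp},
\[
\|h^t\|^2+\|h^t\|_G^2\le C\big(\|z_S^t\|^2+c_0m\big).
\]
Choose $R$ large enough to absorb the term $\|h^t\|^2/R^2$. Then $\|h^t\|_G^2$
and $f_t$ are at most $C(s_R+(c_0+T^2/N)m)$. By \eqref{eq:desc} and
\eqref{eq:boot}, $f_N\le f_t+Cc_0m$. Applying \eqref{eq:comp} at time $N$, we
conclude that
\[
\|h^N\|^2\le C\big(s_R+(c_0+T^2/N)m\big).
\]

It remains to apply $H_1$. Deleting an entry outside $S$ reduces the error.
Deleting an entry $j\in S$ leaves the error $|b_j^o|$, which is at most
$2|h_j^N|$ if $|b_j^o|\ge2$. Hence
$\|H_1(b^N)-b^o\|^2\le4\|h^N\|^2+4s_R$. Taking $C_0$ large and $c_0$ small
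completes the proof.
\end{proof}

We now prove the theorem, choosing $C_1$ large in terms of the constants of
Lemma~\ref{lem:round}. Put
\[
\bar m=(8C_*+\kappa)s,\qquad m_1=\kappa,\qquad
m_{l+1}=\max\big\{4\|b^{[l]}-b^o\|^2/\tau_l^2,\ C_2/n^2\big\}.
\]
After rescaling, the input of round $l$ satisfies the two conditions on $b^0$ in
Lemma~\ref{lem:round} with $m=m_l$. For $l=1$, this follows from
$\|b^o\|^2\le\kappa\|y\|^2/n$. For $l>1$, it follows because
$\tau_l\ge\tau_{l-1}/2$ and the nonzero entries of $b^{[l-1]}$ exceed
$\tau_{l-1}$ in magnitude.

We claim that $m_l\le\bar m$ and $\tau_l\ge\tau_*/2$ for all $l$. This holds for
$l=1$, since $\tau_1\ge\sigma_o\ge\tau_*$. If it holds for $l$, then the lemma
applies and gives
\begin{equation}\label{eq:rec}
m_{l+1}\le\max\Big\{\frac{m_l}2+4C_*\big|\{j\in S:|b_j^o|\le R\tau_l\}\big|,\
\frac{C_2}{n^2}\Big\}\le\bar m .
\end{equation}
The vector $h=b^{[l]}-b^o$ has at most $\bar m$ nonzero entries outside $S$, so
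$|g^Th|\le\lambda_o\sqrt{\kappa\bar m}\,\|h\|_G$. Since
$\lambda_o\le\omega\sigma_o/C_1$ and $\omega^2s\le1/C_1$,
\[
\|y-Xb^{[l]}\|^2/n=\sigma_o^2+\|h\|_G^2-2g^Th
\ge\sigma_o^2-\kappa\bar m\lambda_o^2\ge\sigma_o^2/4 .
\]
Thus $\tau_{l+1}\ge\tau_*/2$, and the claim follows.

In the other direction,
\[
\omega\|y-Xb^{[l]}\|/\sqrt n\le\tau_*+\omega\sqrt{\kappa\bar m}\,\tau_l/2
\le\tau_*+\tau_l/2 .
\]
So $\tau_{l+1}\le\tau_*+\tau_l/2$, and $\tau_l\le3\tau_*$ once
$l\ge1+\log_2(\tau_1/\tau_*)$. From then on the set in \eqref{eq:rec} is empty,
because $\bmin>3R\tau_*$. After at most $\lceil\log_2(\bar mn^2)\rceil$ further
rounds, $m_l$ equals $C_2/n^2$ and stays there. Then
\[
\|b^{[l]}-b^o\|\le\frac{\sqrt{C_2}\,\tau_l}{2n}\le\frac{C_1\tau_*}n .
\]
The middle quantity is less than $\tau_l$, so $b^{[l]}$ vanishes outside $S$. It
is also less than $\bmin$, so no entry in $S$ vanishes.
\qed

\subsection{The Proof of Corollary~\ref{cor:main}}

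In both cases $s=o(n)$, so $\sigma_o\to\sigma$ in probability. Each entry of
$g_{S^c}$ and of $b_S^o-b_S^*$ has the form $u^Te/n$ with $\|u\|^2\le\kappa n$.
Let $Z$ be the largest magnitude among these $p$ variables.

In case (a), a union bound gives $Z\le2\kappa\sigma\sqrt{\log(np)/n}$ with
probability tending to one.

In case (b), write $e=e'+e''$, where $e_i'$ is the centered version of
$e_i\mathbf 1\{|e_i|\le U\}$ and $U=(n/\log(np))^{1/4}\to\infty$. By Hoeffding's
inequality, $e'$ contributes $O_P(U\sqrt{\log(np)/n})=o_P(1)$ to $Z$. By the
Cauchy--Schwarz inequality, $e''$ contributes at most $\sqrt{\kappa/n}\,\|e''\|$.
This is $o_P(1)$, because
$E\|e''\|^2/n\le Ee_1^2\mathbf 1\{|e_1|>U\}\to0$. Hence $Z=o_P(1)$.

In either case the hypotheses of Theorem~\ref{thm:main} hold with probability
tending to one. This gives the first two conclusions. The last conclusion holds
for $b^o$ by the Lindeberg--Feller theorem. It passes to $\hat b$ because
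$\sqrt n\,\|\hat b-b^o\|\to0$ in probability and the eigenvalues of $G_{SS}$ lie
in $[1/\kappa,\kappa]$.
\qed

\end{document}
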